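# A short proof of the diffusion limit for Random walk Metropolis on spherically constrained target densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neal and Roberts showed that the components of the Random walk Metropolis (RWM) algorithm converge to independent Ornstein-Uhlenbeck processes when the target is a uniform or Gaussian density restricted to a high-dimensional ball. Their proof averages the generator over a rapidly mixing radial chain. We give a short proof which uses neither generators nor mixing. Time reversal counts the accepted moves, and Doob's inequality shows that the chain stays close to an exact Ornstein-Uhlenbeck process run on a random clock. The argument applies to every unimodal spherically symmetric target whose radius concentrates, including the critical Gaussian case whose proof Neal and Roberts deferred.

*AMS subject classification.* Primary 60F17; secondary 60J22, 65C05.

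*Keywords:* Random walk Metropolis algorithm, optimal scaling, spherical distributions, time reversal, coupling.

## 1 Introduction

The performance of the Random walk Metropolis (RWM) algorithm depends on the size of its proposed steps. Short steps make little progress, while long steps are rarely accepted. Roberts *et al.* (1997) resolved this trade-off for smooth product densities. They showed that a single component converges to a diffusion as the dimension $d$ grows, and that this diffusion is fastest when about 23.4% of proposals are accepted.

Neal and Roberts (2007) reached the same conclusion for discontinuous targets, namely the uniform distribution on a ball (their Theorem 3.5) and Gaussian distributions restricted to that ball (their Theorem 4.2). Here the acceptance probability depends on the distance to the boundary and keeps fluctuating as $d\to\infty$. They therefore identify a limiting chain for this distance, use its geometric ergodicity, and average an expansion of the generator over blocks of iterations. Neal *et al.* (2012) treat the hypercube by a more elaborate averaging argument.

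We know of no other proof of these two theorems. The closest work is Sherlock and Roberts (2009), who use the symmetry between uphill and downhill moves to compute the mean acceptance rate and mean squared jump for unimodal spherically symmetric targets. Dobson *et al.* (2026) obtain these quantities from symmetry for product targets. Such results concern one step of the chain and do not give a limiting process. Mattingly *et al.* (2012) prove a diffusion limit without generators, but for smooth changes of a Gaussian measure.

The proof given here rests on two observations.

1. *Accepted moves can be counted without any mixing estimate.* Inward proposals are always accepted, and they occur almost as independent coin tosses. Outward moves are the inward moves of the reversed chain, so they obey the same law of large numbers.
2. *The chain can be coupled to its limit.* Each accepted move turns the current direction towards a random orthogonal vector. Replacing that vector by a Gaussian vector gives exactly an Ornstein-Uhlenbeck transition. The resulting error is of order one in total, and it is shared among $d$ components.

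Both observations have antecedents. The first applies the symmetry used by Sherlock and Roberts (2009) to a whole path, in the spirit of the forward and backward decomposition of Lyons and Zheng (1988). The second combines the standard device of coupling by common noise with a discrete form of the skew product (Itô and McKean, 1965). That projections of motion on a high-dimensional sphere resemble Ornstein-Uhlenbeck processes is also known; see Skipper (2009).

Section 2 defines the targets and constructs the algorithm in polar form. Section 3 proves the limit theorem for the uniform distribution, treating first the radius and then the individual components. Section 4 checks that the proof covers constrained Gaussians and more general spherical targets, and Section 5 concludes.

## 2 Target densities

For $d\ge2$ and $0<\lambda\le\infty$, consider the density on $\mathbb R^d$ given by

$$\pi_d(\mathbf x)\propto \exp\left(-\frac{|\mathbf x|^2}{2\lambda}\right)1_{\{|\mathbf x|^2\le d\}}. \tag{2.1}$$

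The case $\lambda=\infty$ is the uniform distribution on the solid ball, which Neal and Roberts call the hypersphere. Each of these densities has the form

$$\pi_d(\mathbf x)=p_d\big(|\mathbf x|/\sqrt d\big),\qquad p_d:(0,\infty)\to[0,\infty)\ \text{non-increasing}. \tag{2.2}$$

Fix $l>0$. The RWM chain starts from $\mathbf X_0\sim\pi_d$. At time $n$ it proposes $\mathbf Y_{n+1}=\mathbf X_n+(l/\sqrt d)\mathbf Z_n$, where $\mathbf Z_n\sim N(0,I_d)$ is independent of the past. It moves there with probability $1\wedge\pi_d(\mathbf Y_{n+1})/\pi_d(\mathbf X_n)$ and otherwise stays at $\mathbf X_n$. By detailed balance the chain is stationary and

$$(\mathbf X_0,\dots,\mathbf X_n)\stackrel{D}{=}(\mathbf X_n,\dots,\mathbf X_0). \tag{2.3}$$

Dependence on $d$ is usually suppressed, and limits are taken as $d\to\infty$ unless otherwise stated. We write $[\,\cdot\,]$ for the integer part, $\Phi$ for the standard normal distribution function, and

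$$a(l)=2\Phi(-l/2),\qquad s(l)=l^2a(l).$$

We construct the chain as $\mathbf X_n=\sqrt d\,R_n\Theta_n$ with $|\Theta_n|=1$, generating all the radii before any direction. Take the following variables, all independent:

- $R_0$, distributed as $|\mathbf X|/\sqrt d$ for $\mathbf X\sim\pi_d$;
- for $n\geq0$, $\xi_n\sim N(0,1)$, $\omega_n\sim U(0,1)$, and $\chi_n>0$ with $\chi_n^2$ chi-squared on $d-1$ degrees of freedom;
- $\mathbf V_0,\mathbf W_0,\mathbf W_1,\ldots\sim N(0,I_d)$.

**Radii.** Define the proposed radius and the acceptance indicator by

$$S_n=\left\{(R_n+l\xi_n/d)^2+(l\chi_n/d)^2\right\}^{1/2},\qquad A_n=1_{\{\omega_n\le p_d(S_n)/p_d(R_n)\}}, \tag{2.4}$$

and set

$$(R_{n+1},\alpha_n,\beta_n)=\begin{cases}\left(S_n,\ \dfrac{R_n+l\xi_n/d}{S_n},\ \dfrac{l\chi_n/d}{S_n}\right)&\text{if }A_n=1,\\[2mm] (R_n,\,1,\,0)&\text{if }A_n=0.\end{cases} \tag{2.5}$$

Then $\alpha_n^2+\beta_n^2=1$, and $\alpha_n\ne0$ almost surely. These quantities are measurable with respect to $\mathcal R=\sigma(R_0,\xi_n,\chi_n,\omega_n:n\ge0)$.

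**Directions.** Let $\Theta_0=\mathbf V_0/|\mathbf V_0|$ and

$$\Theta_{n+1}=\alpha_n\Theta_n+\beta_n\nu_n,\qquad \nu_n=\frac{\mathbf W_n^\perp}{|\mathbf W_n^\perp|},\qquad \mathbf W_n^\perp=\mathbf W_n-\langle\mathbf W_n,\Theta_n\rangle\Theta_n. \tag{2.6}$$

This construction gives the RWM chain. Indeed, $\mathbf X_0\sim\pi_d$ by spherical symmetry. Given the past, $\nu_n$ is uniform among unit vectors orthogonal to $\Theta_n$ and is independent of $(\xi_n,\chi_n,\omega_n)$. Hence $\mathbf Z_n=\xi_n\Theta_n+\chi_n\nu_n$ is $N(0,I_d)$ and is independent of the past and of $\omega_n$. The corresponding proposal is

$$\mathbf Y_{n+1}=\sqrt d\,\{(R_n+l\xi_n/d)\Theta_n+(l\chi_n/d)\nu_n\}.$$

It has length $\sqrt d\,S_n$, so (2.4)–(2.6) describe the Metropolis update.

## 3 Hypersphere

Throughout this section $\lambda=\infty$. After Lemma 3.1, the only facts used about the target are (2.2) and the conclusion of that lemma.

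### 3.1 Radial component

**Lemma 3.1** *For every $T>0$,*

$$\max_{n\le dT}|R_n-1|\xrightarrow{p}0. \tag{3.1}$$

**Proof.** Each $R_n$ has distribution function $r^d$ on $[0,1]$. So for $0<\epsilon<1$, the maximum exceeds $\epsilon$ with probability at most $(dT+1)(1-\epsilon)^d$. □

The next lemma replaces the ergodic analysis of the radial chain.

**Lemma 3.2** *There are constants $\delta_d\to0$ such that, for all $n\ge1$,*

$$\mathbb E\left|\frac1n\sum_{j<n}A_j-a(l)\right|\le\delta_d+\frac1{\sqrt n}.$$

**Proof.** Let $A_j^{\rm in}=1_{\{R_{j+1}<R_j\}}$ and $A_j^{\rm out}=1_{\{R_{j+1}>R_j\}}$. Almost surely $S_j\neq R_j$, so $A_j=A_j^{\rm in}+A_j^{\rm out}$.

Since $p_d$ is non-increasing, every proposal with $S_j<R_j$ is accepted. Expanding the square in (2.4) therefore gives

$$A_j^{\rm in}=1\iff \xi_j<-\frac l2\cdot\frac{\xi_j^2+\chi_j^2}{dR_j}.$$

Compare $A_j^{\rm in}$ with $J_j=1_{\{\xi_j<-l/2\}}$. By stationarity, $\delta_d:=2\mathbb P(A_j^{\rm in}\ne J_j)$ does not depend on $j$. It tends to zero because $(\xi_0^2+\chi_0^2)/(dR_0)\xrightarrow{p}1$ and $\xi_0$ is standard normal. The $J_j$ are independent, with mean $a(l)/2$ and variance at most $1/4$. Hence

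$$\mathbb E\left|\frac1n\sum_{j<n}A_j^{\rm in}-\frac{a(l)}2\right|\le\frac{\delta_d}2+\frac1{2\sqrt n}. \tag{3.2}$$

Reversing a path interchanges its inward and outward moves. By (2.3), $\sum_{j<n}A_j^{\rm out}$ has the same distribution as $\sum_{j<n}A_j^{\rm in}$, so it also satisfies (3.2). Adding the two bounds completes the proof. □

Now define the non-decreasing, $\mathcal R$-measurable clock

$$\tau_n=-\sum_{j<n}\log\alpha_j^2 .$$

Each accepted move advances this clock by about $l^2/d$.

**Lemma 3.3** *Fix $T>0$, and let $N=[dT]$ and $G_d=\{\alpha_n>0\text{ for all }n<N\}$. Then $\mathbb P(G_d)\to1$ and*

$$\sup_{t\le T}\big|\tau_{[dt]}-s(l)t\big|\xrightarrow{p}0.$$

**Proof.** The fourth central moment of $\chi_n^2$ is $12(d-1)(d+3)$. For each $\epsilon>0$, Markov's inequality thus shows that $\mathbb P(|\chi_n^2/d-1|>\epsilon)=O(d^{-2})$. Also $\mathbb P(|\xi_n|>\epsilon d)\le(\epsilon d)^{-2}$. A union bound and (3.1) give

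$$\max_{n<N}|R_n+l\xi_n/d-1|\xrightarrow{p}0,\qquad \max_{n<N}|\chi_n^2/d-1|\xrightarrow{p}0. \tag{3.3}$$

The first limit implies that $\mathbb P(G_d)\to1$. By (2.5) and (3.3),

$$-\log\alpha_n^2=A_n\log\left(1+\frac{l^2}{d}\cdot\frac{\chi_n^2/d}{(R_n+l\xi_n/d)^2}\right)=\frac{l^2}{d}(A_n+\epsilon_n),$$

where $\max_{n<N}|\epsilon_n|\xrightarrow{p}0$. Summing and applying Lemma 3.2 yields $\tau_{[dt]}\xrightarrow{p}s(l)t$ for each $t\le T$.

By monotonicity, the supremum in the statement exceeds the maximum over $t\in\{0,T/m,\dots,T\}$ by at most $s(l)T/m$. Let $d\to\infty$ and then $m\to\infty$. □

### 3.2 Individual components

Fix $k\ge1$ and, for $d\ge k$, put $\mathbf U^d_t=(X_{[dt],1},\dots,X_{[dt],k})$. With $k=2$, the next two statements are Theorem 3.5 and Corollary 3.6 of Neal and Roberts (2007).

**Theorem 3.4** *Let $\mathbf X_0\sim\pi_d$. Then $\mathbf U^d\Rightarrow\mathbf U$ in the Skorokhod space $D([0,\infty),\mathbb R^k)$, where $\mathbf U_0\sim N(0,I_k)$ and*

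$$d\mathbf U_t=s(l)^{1/2}\,d\mathbf B_t-\frac{s(l)}2\mathbf U_t\,dt, \tag{3.4}$$

*with $\mathbf B$ a standard $k$-dimensional Brownian motion independent of $\mathbf U_0$.*

**Corollary 3.5** *The average acceptance rate $a_d(l)=\mathbb E[A_0]$ converges to $a(l)$. The speed $s(l)$ is greatest at $\hat l\approx2.38$, where $a(\hat l)\approx0.234$.*

**Proof.** Every $A_j$ has mean $a_d(l)$, so letting $n\to\infty$ in Lemma 3.2 gives $|a_d(l)-a(l)|\le\delta_d$. The numerical values come from maximising the explicit function $2l^2\Phi(-l/2)$, as in Roberts *et al.* (1997), Corollary 1.2. □

To prove the theorem we compare $\sqrt d\,\Theta_n$ with the Gaussian autoregression

$$\mathbf V_{n+1}=\alpha_n\mathbf V_n+\beta_n\mathbf W_n, \tag{3.5}$$

built from the same $\mathbf V_0,\mathbf W_0,\mathbf W_1,\ldots$ as in (2.6). Write $\mathbf D_n=\sqrt d\,\Theta_n-\mathbf V_n$ for the difference.

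**Lemma 3.6** *For all $N\ge0$ and $1\le i\le d$,*

$$\mathbb E\left[\max_{n\le N}D_{n,i}^2\,\Big|\,\mathcal R\right]\le\frac{12\,e^{\tau_N}}d.$$

**Proof.** We work conditionally on $\mathcal R$. The $\alpha_n$ and $\beta_n$ are then constants, while $\mathbf V_0,\mathbf W_0,\mathbf W_1,\ldots$ remain independent $N(0,I_d)$ vectors. By (2.6) and (3.5),

$$\mathbf D_{n+1}=\alpha_n\mathbf D_n+\beta_n\mathbf e_n,\qquad \mathbf e_n=\sqrt d\,\nu_n-\mathbf W_n. \tag{3.6}$$

Given $\mathbf V_0,\mathbf W_0,\dots,\mathbf W_{n-1}$, the vector $\mathbf e_n$ is an odd function of $\mathbf W_n$, so it has mean zero. Moreover,

$$|\mathbf D_0|^2=(\sqrt d-|\mathbf V_0|)^2,\qquad |\mathbf e_n|^2=(\sqrt d-|\mathbf W_n^\perp|)^2+\langle\mathbf W_n,\Theta_n\rangle^2 .$$

The variables $|\mathbf V_0|^2$ and $|\mathbf W_n^\perp|^2$ are chi-squared on $d$ and $d-1$ degrees of freedom. Since $(\sqrt d-y)^2\le(d-y^2)^2/d$ for $y\ge0$, we obtain

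$$\mathbb E|\mathbf D_0|^2\le2,\qquad \mathbb E|\mathbf e_n|^2\le\frac{2d-1}{d}+1\le3.$$

Thus $\mathbb E|\mathbf D_{n+1}|^2\le\alpha_n^2\,\mathbb E|\mathbf D_n|^2+3\beta_n^2$, and by induction $\mathbb E|\mathbf D_n|^2\le3$ for all $n$. The construction is symmetric under permutations of the $d$ coordinates, so $\mathbb E[D_{n,i}^2]\le3/d$.

By (3.6), $M_n=D_{n,i}/\prod_{j<n}\alpha_j$ is a martingale. It satisfies $M_n^2=e^{\tau_n}D_{n,i}^2\ge D_{n,i}^2$. The result follows from Doob's inequality, $\mathbb E[\max_{n\le N}M_n^2]\le4\,\mathbb E[M_N^2]$. □

**Proof of Theorem 3.4.** As the limit has continuous paths, it suffices to prove convergence on each interval $[0,T]$ (Billingsley, 1999, Theorem 16.7). Let $N$ and $G_d$ be as in Lemma 3.3, and put $\tilde{\mathbf U}^d_t=(V_{[dt],1},\dots,V_{[dt],k})$.

Let $\mathbf H$ be a stationary $k$-dimensional solution of $d\mathbf H_u=d\mathbf B_u-\frac12\mathbf H_u\,du$, independent of $\mathcal R$. Then $t\mapsto\mathbf H_{s(l)t}$ has the law of $\mathbf U$. Over a time $u$, the process $\mathbf H$ moves from $\mathbf x$ to a point with law $N(e^{-u/2}\mathbf x,(1-e^{-u})I_k)$. On $G_d$ we have

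$$\alpha_n=e^{-(\tau_{n+1}-\tau_n)/2},\qquad\beta_n^2=1-e^{-(\tau_{n+1}-\tau_n)}\qquad(n<N),$$

so (3.5) is exactly this transition with $u=\tau_{n+1}-\tau_n$. Therefore, on the event $G_d\in\mathcal R$, the processes $(\tilde{\mathbf U}^d_t)_{t\le T}$ and $(\mathbf H_{\tau_{[dt]}})_{t\le T}$ have the same conditional law given $\mathcal R$.

By Lemma 3.3 and the uniform continuity of $\mathbf H$ on compact intervals,

$$\sup_{t\le T}\big|\mathbf H_{\tau_{[dt]}}-\mathbf H_{s(l)t}\big|\xrightarrow{p}0.$$

Since $\mathbb P(G_d)\to1$, it follows that $\tilde{\mathbf U}^d\Rightarrow\mathbf U$ on $[0,T]$. In particular, $\max_{n\le N}|V_{n,i}|$ is bounded in probability for each $i\le k$.

Finally,

$$X_{n,i}-V_{n,i}=R_nD_{n,i}+(R_n-1)V_{n,i}.$$

Because $\tau_N\xrightarrow{p}s(l)T$, Lemma 3.6 gives, for every $\epsilon>0$,

$$\mathbb P\Big(\max_{n\le N}|D_{n,i}|>\epsilon\Big)\le\mathbb E\left[1\wedge\frac{12e^{\tau_N}}{\epsilon^2d}\right]\to0.$$

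Together with (3.1), this shows that $\sup_{t\le T}|\mathbf U^d_t-\tilde{\mathbf U}^d_t|\xrightarrow{p}0$. Hence $\mathbf U^d\Rightarrow\mathbf U$. □

## 4 Constrained Gaussian distributions

### 4.1 Introduction

Section 3 used the target only through (2.2) and (3.1), and it never evaluated the probability of accepting an outward proposal. Since (2.2) holds for every $\lambda$, only (3.1) needs to be checked for constrained Gaussians. No distinction arises between $\lambda>1$ and the critical value $\lambda=1$, although Neal and Roberts (2007) note that the radius mixes on different time scales in these two cases.

### 4.2 Radial component

**Lemma 4.1** *For the target (2.1) with $\lambda\ge1$, (3.1) holds for every $T>0$.*

**Proof.** The density of $R_0$ on $(0,1]$ is proportional to $h(r)^{d-1}e^{-r^2/(2\lambda)}$, where $h(r)=re^{-r^2/(2\lambda)}$ is strictly increasing on $[0,1]$. For $0<\epsilon<1/2$, comparing the masses of $(0,1-2\epsilon]$ and $[1-\epsilon,1]$ gives

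$$\mathbb P(R_0\le1-2\epsilon)\le\frac{e^{1/2}}{\epsilon}\left(\frac{h(1-2\epsilon)}{h(1-\epsilon)}\right)^{d-1}.$$

This is exponentially small in $d$, so stationarity and a union bound over $n\le dT$ give (3.1). □

The next lemma is not needed for the theorems of Neal and Roberts. It shows that no rate of concentration is required. Its first step, bounding outward increments by inward ones, also appears in the proof of Proposition 3.2 of Kamatani (2014).

**Lemma 4.2** *For any targets of the form (2.2) with $R_0\xrightarrow{p}1$, (3.1) holds for every $T>0$.*

**Proof.** Since $S_0\ge R_0+l\xi_0/d$, we have $(R_0-R_1)^+\le l(-\xi_0)^+/d$. By (2.3),

$$\mathbb E[(R_1-R_0)^2]=2\,\mathbb E\big[\{(R_0-R_1)^+\}^2\big]\le l^2/d^2.$$

Let $g_n=1\wedge|R_n-1|$ and $\gamma_d=\mathbb E[g_0^2]^{1/2}$, so that $\gamma_d\to0$. With $N=[dT]$,

$$\max_{n\le N}g_n^2\le g_0^2+\sum_{n<N}|R_{n+1}-R_n|\,(g_n+g_{n+1}).$$

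By stationarity and the Cauchy-Schwarz inequality, the right-hand side has mean at most $\gamma_d^2+2Tl\gamma_d$, which tends to zero. □

### 4.3 Individual components

**Theorem 4.3** *The conclusions of Theorem 3.4 and Corollary 3.5 hold for*

*(i) the constrained Gaussian target (2.1), for every $\lambda\ge1$;*

*(ii) any sequence of targets of the form (2.2) for which $|\mathbf X_0|/\sqrt d\xrightarrow{p}1$.*

**Proof.** Use Lemma 4.1 in case (i), or Lemma 4.2 in case (ii), in place of Lemma 3.1. The rest of Section 3 applies word for word. □

Part (i) with $\lambda>1$ and $k=2$ is Theorem 4.2 of Neal and Roberts (2007). They state the case $\lambda=1$ without proof. In part (ii), the limit of the acceptance rate is due to Sherlock and Roberts (2009), Corollary 3(ii), and the theorem adds the limiting process under their concentration condition. When $\lambda<1$, the vector $\mathbf X_0/\sqrt\lambda$ is a standard Gaussian conditioned on an event whose probability tends to one. Part (ii) then applies to $\mathbf X_n/\sqrt\lambda$, with $l/\sqrt\lambda$ in place of $l$.

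## 5 Summary

The two factors of the speed $s(l)=l^2\cdot2\Phi(-l/2)$ have direct explanations. A proportion $\Phi(-l/2)$ of the iterations move inwards, and by time reversal the same proportion move outwards. Each move advances an Ornstein-Uhlenbeck clock by about $l^2/d$.

Apart from basic facts on weak convergence, the proof needs only elementary moment bounds and Doob's inequality. It dispenses with the limiting radial chain and its geometric ergodicity, the expansion and block averaging of the generator, the generator convergence theorem, and the separate calculations for Gaussian targets. No tightness criterion or central limit theorem is needed, because the comparison process is already an Ornstein-Uhlenbeck process observed at random times.

The argument does rely on spherical symmetry and a stationary start. It therefore does not cover the hypercube, or the constrained product densities which Neal and Roberts examine by simulation.
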